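\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{con}[thm]{Conjecture}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\begin{document}
\title[Limits of the Coset Integer Program]{Limits of the Coset Integer Program for Permutation Codes With Minimum Kendall $\tau$-distance of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{94B25; 94B65; 90C10}
\keywords{Rank modulation, Kendall $\tau$-distance, integer programming.}

\begin{abstract}
Abdollahi et al.\ bound the size of a code in $S_n$ with minimum Kendall $\tau$-distance $3$ by the optimum of an integer program attached to a subgroup $H$. We construct feasible points that limit how much this program can gain over the sphere packing bound $(n-1)!$. For every $H$ the gain is at most $(1/|H|+o(1))(n-1)!$. For a Young subgroup of shape $\lambda$ and index $m$, it is $o(m)$ if $\sum\lambda_i^2\le(1/2-\varepsilon)n^2$ with $\varepsilon>0$ fixed. If $\sum\lambda_i^2\ge 2n^2/3$ and $n-\lambda_1\to\infty$, we determine it up to $o(m)$ when the fractional part of $|H|/n$ is at most $\sum\lambda_i^2/n^2$, and bound it on both sides otherwise. For primes $p\ge5$ and shape $(p-k,k)$, the gain is exactly $\lceil p/3\rceil-1$ for $k=1$, exactly $\binom{p-1}{k-1}$ for even $2\le k\le p/5$, and $(1/3+o(1))\binom pk$ for odd $k=o(p)$.
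\end{abstract}
\maketitle

\section{Introduction}
In rank modulation, a flash memory stores a permutation as the relative order of the charges of its cells \cite{JSB}. A small change of charge exchanges two neighbouring entries. For $\pi=[\pi(1),\dots,\pi(n)]\in S_n$, let $\pi s_i$ be the result of exchanging the entries in positions $i$ and $i+1$. The Kendall $\tau$-distance between two permutations is the least number of such exchanges leading from one to the other. Let $P(n,3)$ be the largest size of a subset of $S_n$ whose members are at pairwise distance at least $3$.

Jiang, Schwartz and Bruck \cite{JSB} proved that $n!/(2n-1)\le P(n,3)\le(n-1)!$. The upper bound is strict when $n>4$ is prime and when $4\le n\le10$ \cite{BE,EW}. Abdollahi, Bagherian, Jafari, Khatami, Parvaresh and Sobhani \cite{A1,A2} attached to each subgroup $H\le S_n$ an integer program whose optimum $I(H)$ is at least $P(n,3)$. We call
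\[G(H)=(n-1)!-I(H)\]
the \emph{gain} of $H$. They showed that the Young subgroup of shape $(p-1,1)$ gains at least $\lceil p/3\rceil-2$ for primes $p\ge 11$, and they solved five programs by computer. Parvaresh et al.\ \cite{P} later subtracted from $(p-1)!$ a quantity as large as $p^{(1/12+o(1))p}$. For a different method, Abiad et al.\ \cite{Ab} proved a limitation: their quadratic ratio-type bound never improves on sphere packing in this metric.

We ask how large $G(H)$ can be. Let $m$ be the index of $H$ and $\alpha$ the fractional part of $|H|/n$. Without integrality the optimum is $(n-1)!$, and rounding the constant solution down gives $G(H)\le\alpha m$. For a Young subgroup of shape $\lambda$, how much of this rounding loss is unavoidable depends on
\[k=n-\lambda_1\qquad\text{and}\qquad\beta=1-\sum_i(\lambda_i/n)^2 .\]
Table \ref{tab} lists our main results. They show that the theorem of \cite{A1} is exactly one unit short of the optimum of its program. They also show that no sequence of subgroups whose orders tend to infinity can improve sphere packing by a constant factor. Our constructions give lower bounds on $I(H)$, not on $P(n,3)$.

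\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Subgroup & Gain in \cite{A1} & Gain in this paper\\ \hline
$(p-1,1)$ & $\ge\lceil p/3\rceil-2$ & $\lceil p/3\rceil-1$\\ \hline
$(p-k,k)$, even $2\le k\le p/5$ & $10,12$ for $(9,2),(11,2)$ & $\binom{p-1}{k-1}$\\ \hline
$(p-k,k)$, odd $k=o(p)$ & & $(\frac13+o(1))\binom pk$\\ \hline
$\beta\le\frac13$, $\alpha\le1-\beta$, $k\to\infty$ & & $\big(\min\{\alpha,\frac{(1-\alpha)(1-2\beta)}{2\beta}\}+o(1)\big)m$\\ \hline
$\beta\ge\frac12+\varepsilon$ & & $o(m)$\\ \hline
any $H\le S_n$ & & $\le(1/|H|+o(1))(n-1)!$\\ \hline
\end{tabular}
\medskip
\caption{The gain $G(H)$. Here $p\ge5$ is prime and $\varepsilon>0$ is fixed. The first five rows concern Young subgroups.}\label{tab}
\end{table}

Section 2 recalls the program and proves two lemmas, one for building feasible points and one for bounding their value. Section 3 contains the results. Our checksums adapt the inversion-vector checksum of \cite{JSB}. Diagonal dominance, which underlies our lower bounds on the gain, was used for this problem in \cite{BE}.

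\section{Preliminaries}
A subgroup $H$ acts on permutations by relabelling their entries. For a function $x$ on $S_n$ that is constant on each coset $H\pi$, put
\[Tx(\pi)=x(\pi)+\sum_{i=1}^{n-1}x(\pi s_i).\]
On functions of the $m$ cosets, $T$ is a symmetric non-negative matrix with row sums $n$.

\begin{defn}[\cite{A1}]
$I(H)$ is the maximum of $\sum x$, summed over the cosets, subject to $Tx\le|H|$ and $x$ being non-negative and integer valued.
\end{defn}

A code $C$ of minimum distance $3$ gives the feasible point $x(\pi)=|C\cap H\pi|$. Summing the constraints gives $I(H)\le(n-1)!$.

\begin{rem}\label{shift}
Write $|H|/n=q+\alpha$ with $q$ an integer and $0\le\alpha<1$, and put $x=q+z$. The constraints become $Tz\le\alpha n$ and $z\ge-q$. The value of $x$ is $(n-1)!-\Gamma$, where
\[\Gamma=\alpha m-\sum z.\]
Thus $G(H)$ is the least feasible $\Gamma$, and $z=0$ shows that $G(H)\le\alpha m$. Lowering values of $z$ never increases $Tz$.
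\end{rem}

Let $H$ be the Young subgroup of shape $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$, with $k\ge1$. Its cosets are the words $v$ of length $n$ in which the letter $i$ occurs $\lambda_i$ times. Write $v'\sim v$ if $v'$ arises from $v$ by exchanging two adjacent unequal letters. The degree $d(v)$ in this graph is the number of ascents of $v$ plus the number of descents, and
\begin{equation}\label{T}
Tz(v)=(n-d(v))\,z(v)+\sum_{v'\sim v}z(v').
\end{equation}
A word has at most $k$ ascents and at most $k$ descents. Degrees of adjacent words differ by at most $2$. Two given positions of a random word hold unequal letters with probability $\beta n/(n-1)$, so the mean degree is $\beta n$. Since $\sum\lambda_i^2\le\lambda_1n$, we have $k\le\beta n\le2k$.

Besides the inequalities of Azuma and Hoeffding, we use two published results.

\begin{thm}[Kabatiansky and Panchenko \cite{KP}]\label{KP}
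As $t\to\infty$, there are binary codes of length $t$, minimum distance at least $3$ and size $(1-o(1))2^t/t$.
\end{thm}

\begin{thm}[Kronecker; see {\cite[Chapter III]{Ca}}]\label{Kr}
Let $c,\theta\in\mathbb R^N$. If $\varphi\cdot\theta\in\mathbb Z$ for every $\varphi\in\mathbb Z^N$ with $\varphi\cdot c=0$, then $\theta$ lies in the closure of $\mathbb Rc+\mathbb Z^N$.
\end{thm}

\begin{lem}\label{theta}
Let $\eta>0$.
\begin{enumerate}
\item The proportion of words whose number of ascents differs from $\beta n/2$ by more than $\eta k$ is at most $2e^{-\eta^2k/32}$. The same holds for descents.
\item For every probability distribution $\mu$ on $\mathbb Z_N$ there is a map $\Theta$ from words to $\mathbb Z_N$ with the following properties. If $v'\sim v$, then $\Theta(v')-\Theta(v)$ or its negative is in the support of $\mu$. All but a proportion $O(Ne^{-\eta^2k/32})$ of the words $v$ satisfy, for every $g\in\mathbb Z_N$,
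\[\Big|\#\{v'\sim v:\Theta(v')-\Theta(v)=g\}-\beta n\,\frac{\mu(g)+\mu(-g)}2\Big|\le4\eta k .\]
\end{enumerate}
\end{lem}
\begin{proof}
(1) By reversal, the mean number of ascents is $\beta n/2$. Generate a random word by placing the $k$ letters other than $1$, one at a time, in random free positions. Two choices at one step can be coupled so that the final words differ by exchanging two entries. This alters the number of ascents by at most $4$, so Azuma's inequality applies.

(2) Call the $j$th occurrence of a letter $a$ the token $(a,j)$. For a token $t$, let $c_t(v)$ count the smaller letters to its right. Choose weights $g_t$ independently according to $\mu$, and put $\Theta(v)=\sum_tg_tc_t(v)$.

Exchanging the letters of an ascent increases $c_t$ by $1$, where $t$ is the token of the larger letter, and changes no other count. For a descent, $c_t$ decreases by $1$. Distinct ascents of $v$ have distinct tokens $t$, as do distinct descents. So, for fixed $v$, Hoeffding's inequality shows that the number of ascents of weight $g$ is within $\eta k$ of its mean, except with probability at most $2e^{-2\eta^2k}$. The same holds for descents of weight $-g$. Combine this with (1), and fix weights for which the number of exceptional words is at most its expectation.
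\end{proof}

In particular, as $k\to\infty$, almost all words have $d(v)=(1+o(1))\beta n$, and
\begin{equation}\label{deg}
\sum_v|d(v)-\beta n|=o(km).
\end{equation}

\begin{lem}\label{dual}
Let $z$ be integer valued with $Tz\le\alpha n$, and let $A=\{v:z(v)\ge1\}$. Suppose that $w\ge0$ vanishes outside $A$, and that $f=Tw/n$ satisfies $f\ge1$ on $A$ and $f\le1$ outside $A$. Then
\[\Gamma\ge\alpha\sum_{v\notin A}(1-f(v))+(1-\alpha)\sum_{v\in A}(f(v)-1)=\alpha m+\sum_{v\in A}\big(f(v)-1-\alpha w(v)\big).\]
\end{lem}
\begin{proof}
Put $y=z-\alpha$, so that $Ty\le0$. By symmetry of $T$, we have $\sum yf=\sum w\,Ty/n\le0$. Hence $\Gamma=-\sum y\ge\sum y(f-1)$. Now use $y\ge1-\alpha$ on $A$ and $y\le-\alpha$ outside $A$. The equality follows from $\sum f=\sum w$.
\end{proof}

\section{Results}
We begin with arbitrary subgroups, and then turn to Young subgroups in order of decreasing $\beta$.

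\begin{thm}\label{all}
As $n\to\infty$, uniformly over all subgroups $H\le S_n$,
\[I(H)\ge\Big(1-\frac1{|H|}-o(1)\Big)(n-1)!.\]
\end{thm}
\begin{proof}
Put $K=|H|$. The claim is trivial for $K=1$. For $K>n^2$ it follows from $G(H)\le m=(n-1)!\,n/K$. So assume $2\le K\le n^2$.

We first choose coset representatives. Take a chain $H=H_0>H_1>\dots>H_b=1$, where $H_j$ is the stabilizer in $H_{j-1}$ of a point $p_j$ moved by $H_{j-1}$. Then $b\le\log_2K$. Let $O_j$ be the $H_{j-1}$-orbit of $p_j$. Let $D$ be the set of permutations in which, for each $j$, the entry $p_j$ is the leftmost member of $O_j$. The condition for $j=1$ selects one $H_1$-orbit within $H\pi$, the next selects one $H_2$-orbit within that, and so on. Hence $D$ meets each coset exactly once, and it suffices to check the constraints at members of $D$.

If $\pi\in D$ and $\pi s_i\notin D$, then $\pi(i)=p_j$ and $\pi(i+1)\in O_j$ for some $j$. So each $\pi\in D$ has at most $b$ neighbours outside $D$. Moreover, the set $D^\circ$ of members of $D$ with no such neighbour satisfies
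\begin{equation}\label{interior}
|D\setminus D^\circ|\le bK\,n!/n=(bK^2/n)|D|.
\end{equation}

Next, let $\kappa_i(\pi)$ count the entries before position $i$ that exceed $\pi(i)$. The exchange $s_i$ changes $\kappa_i+\kappa_{i+1}$ by $\pm1$ and fixes every other $\kappa_j$. It therefore changes the parity of exactly one $\kappa_j$, with $j\in\{i,i+1\}$. Divide the positions into $t=\lceil n/\ell\rceil$ intervals of length at most $\ell$, where $\ell\le\log^3n$ is chosen below. Let $\Pi(\pi)\in\mathbb F_2^t$ list the sums of the $\kappa_i$ over these intervals, modulo $2$. Each exchange flips exactly one coordinate of $\Pi$, and at most $\ell+1$ exchanges flip a given coordinate.

Let $\mathcal H$ be any translate of a code from Theorem \ref{KP}. At most one member of $\mathcal H$ is within Hamming distance $1$ of $\Pi(\pi)$. So at most $\ell+1$ of the permutations $\pi,\pi s_1,\dots,\pi s_{n-1}$ lie in $\Pi^{-1}(\mathcal H)$. By averaging over translates, we can make $\Pi^{-1}(\mathcal H)$ contain a proportion at least $(1-o(1))\ell/n$ of any prescribed set.

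Suppose that $K\le\log^3n$. Take $\ell=K-1$ and $C=D^\circ\cap\Pi^{-1}(\mathcal H)$, and let $x$ be the indicator of $HC$. If $\pi\in D$ and $\pi s_i\notin D$, the representative of $\pi s_i$ is $h\pi s_i$ with $h\ne1$. It has the neighbour $h\pi\notin D$, so $x(\pi s_i)=0$. Hence $Tx\le\ell+1=K$. By \eqref{interior}, a suitable translate gives the value $|C|\ge(1-o(1))(n!/K)(K-1)/n$.

Suppose that $K>\log^3n$. Take $\ell=\lceil\log^2n\rceil$ and $C=D\cap\Pi^{-1}(\mathcal H)$. The indicator of $HC$ now satisfies $Tx\le\ell+1+b$. Multiplying it by $\lfloor K/(\ell+1+b)\rfloor=(1-o(1))K/\ell$ gives a feasible point of value $(1-o(1))(n-1)!$.
\end{proof}

When $|H|$ is large, the natural scale for the gain is the index $m$. The next theorem shows that for $\beta$ above $1/2$ almost all of the rounding loss can be avoided, whatever $\alpha$ is.

\begin{thm}\label{half}
For every $\varepsilon>0$ there is $n_0$ such that every Young subgroup of $S_n$ with $n\ge n_0$ and $\beta\ge1/2+\varepsilon$ satisfies $G(H)\le\varepsilon m$.
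\end{thm}
\begin{proof}
Fix an odd prime $N$ so large that $3/N<\varepsilon$ and
\[\nu:=\frac1{1+\cos(\pi/N)}\le\frac12+\varepsilon .\]
Let $\zeta=e^{2\pi i/N}$. Choose a real $\phi$ such that $\operatorname{Re}(e^{i\phi}\omega)\ne0$ for every non-zero $\omega\in\mathbb Z[\zeta]$. This excludes only countably many values of $\phi$. Put $c(j)=\cos(2\pi j/N+\phi)$ for $j\in\mathbb Z_N$.

If an integer vector $\varphi$ satisfies $\varphi\cdot c=0$, then $\sum\varphi_j\zeta^j=0$. Since $N$ is prime, $\varphi$ is constant, and so $N$ divides $\sum\varphi_j$. Put $a=\lfloor\alpha N\rfloor-1$. Theorem \ref{Kr}, applied to the constant vector $-a/N$, gives a real $M$ and integers $Z(j)$ with
\begin{equation}\label{approx}
\Big|Z(j)-\frac aN-Mc(j)\Big|\le\frac1{2N}\qquad(j\in\mathbb Z_N).
\end{equation}
There are only $N$ possible values of $a$. Hence some integer $B$ depending only on $N$ bounds $|M|$ and all $|Z(j)|$.

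If $|H|<Bn$, then Theorem \ref{all} gives $G(H)\le(1/n+o(1)B)m$, which suffices. So assume $q\ge B$.

Let $h=(N-1)/2$. Apply Lemma \ref{theta}(2) with $\mu(h)=\nu/\beta$, $\mu(0)=1-\nu/\beta$ and $\eta=1/(32NB)$. Since $k\ge\beta n/2\ge n/4$, the exceptional words form a proportion $e^{-\Omega(n)}$. At any other word, each of the increments $h$ and $-h$ of $\Theta$ occurs $\nu n/2$ times, up to an error of $4\eta n$. All remaining increments are $0$. We have
\[c(j+h)+c(j-h)=-2\cos(\pi/N)\,c(j)\qquad\text{and}\qquad1-\nu\big(1+\cos(\pi/N)\big)=0 .\]
So \eqref{T} gives $|T(c\circ\Theta)|\le16\eta n$ at these words.

Put $z=Z\circ\Theta$. By \eqref{approx}, at every non-exceptional word we have $|Tz/n-a/N|\le1/N$, and therefore
\[\alpha-3/N\le Tz/n\le\alpha .\]
Since $\sum Tz=n\sum z$ and $|z|\le B$, the mean of $z$ is at least $\alpha-3/N-o(1)$.

Finally, lower $z$ to $-B$ at every exceptional word and at all of its neighbours. All constraints now hold, and the mean changes by at most $2Bne^{-\Omega(n)}$. Thus $G(H)\le(3/N+o(1))m$.
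\end{proof}

The feasible point built from $Z$ stays within a constant of $|H|/n$. For such points, and even for points at a small exponential distance from $|H|/n$, the threshold $1/2$ cannot be lowered.

\begin{prop}\label{sharp}
For $0<\varepsilon<1/2$ there is $c>0$ with the following property. If $\beta\le1/2-\varepsilon$, then every feasible point $x$ with $\max|x-|H|/n|\le e^{cn}$ has
\[\Gamma\ge\Big(\frac\varepsilon2\min\{\alpha,1-\alpha\}-o(1)\Big)m\qquad(n\to\infty).\]
\end{prop}
\begin{proof}
Put $y=x-|H|/n$ and $s=-Ty\ge0$. Then $\sum s=n\Gamma$ and $|y|\ge\min\{\alpha,1-\alpha\}$. By \eqref{T},
\[s(v)\ge(n-d(v))|y(v)|-\sum_{v'\sim v}|y(v')|.\]
Let $d_0=(1/2-3\varepsilon/4)n$ and $\psi(v)=(1+\varepsilon)^{-\max\{d(v)-d_0,0\}/2}$. Then $\psi\le1$, and $\psi(v')\le(1+\varepsilon)\psi(v)$ whenever $v'\sim v$. Multiplying by $\psi(v)$ and summing gives
\[n\Gamma\ge\sum_v\psi(v)|y(v)|\big(n-(2+\varepsilon)d(v)\big).\]
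If $d(v)\le(1-\varepsilon)n/2$, the last factor is at least $\varepsilon n/2$. Otherwise it is at least $-2n$, and $\psi(v)\le(1+\varepsilon)^{-\varepsilon n/8}$. For small $c$, the terms of the second kind therefore contribute at least $-o(nm)$. By Lemma \ref{theta}(1) with $\eta=\varepsilon n/(8k)$, almost all words have $d(v)\le d_0$, and so $\psi(v)=1$.
\end{proof}

For $\beta\le1/3$ no restriction on the feasible points is needed, and we obtain the constant.

\begin{thm}\label{third}
Consider a sequence of Young subgroups with $\beta\le1/3$ and $k\to\infty$. Put $\gamma=1-\alpha$.
\begin{enumerate}
\item If $\gamma\ge\beta$, then
\[\frac{G(H)}m=\min\Big\{\alpha,\frac{\gamma(1-2\beta)}{2\beta}\Big\}+o(1).\]
\item If $\gamma\le\beta$, and $j$ is a fixed positive integer with $\beta/\gamma\ge j-o(1)$, then
\[\alpha-\frac{\beta}{\beta+\gamma}-o(1)\le\frac{G(H)}m\le\alpha-\frac j{j+1}+o(1).\]
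\end{enumerate}
In (2) one can always take $j=1$, and the two bounds agree when $\beta/\gamma\to j$.
\end{thm}
\begin{proof}
The minimum in (1) equals $\alpha-\max\{1-\gamma/(2\beta),0\}$. Also $k/n\le\beta\le1/3$ and $\beta\ge2(k/n)(1-k/n)$, which give $k<0.22n$. Hence $2d(v)+2\le n$ for all $v$ when $n$ is large.

\emph{Lower bounds on the gain.} Let $z$ be feasible, and let $A$ be as in Lemma \ref{dual}. Put $W=1/\beta$ in case (1) and $W=1/(\beta+\gamma)$ in case (2). In both cases $1/(1-\beta)\le W\le1/\beta$. For $v\in A$, let $w(v)$ be the point of the interval
\[\Big[\frac n{n-d(v)},\ \frac n{d(v)+2}\Big]\]
nearest to $W$. The left endpoint ensures that $f\ge1$ on $A$. The right endpoint ensures that $f\le1$ outside $A$, since $d(v')+2\ge d(v)$ for $v'\sim v$. So Lemma \ref{dual} applies, and its summand at $v\in A$ is
\[w(v)\Big(\gamma-\frac{d(v)}n\Big)+\frac1n\sum_{v'\sim v}w(v')-1 .\]
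This is always at least $-2$.

If $d(v)=(1+o(1))\beta n$, then $w=(1+o(1))W$ at $v$ and at its neighbours in $A$. Put $\kappa=\min\{W\gamma,2\}$, and let $b(v)$ count the neighbours of $v$ outside $A$. The summand at such a word is then at least $\kappa-1-Wb(v)/n-o(1)$.

Write $|A|=\rho m$. The sum $\sum_{v\in A}b(v)$ counts the edges leaving $A$. By \eqref{deg} it is at most $(\min\{\rho,1-\rho\}+o(1))\beta nm$. Therefore
\[\Gamma/m\ge\alpha+\rho(\kappa-1)-W\beta\min\{\rho,1-\rho\}-o(1).\]
In case (1), $W\beta=1$ and $1\le\kappa\le2$. The right side is then smallest at $\rho=1/2$, where it equals $\alpha-1+\kappa/2-o(1)$. In case (2), $1-\kappa=W\beta=\beta/(\beta+\gamma)$, and we use $\min\{\rho,1-\rho\}\le1-\rho$. This proves both lower bounds.

\emph{Constructions.} Fix $0<\eta<1/2$ and a positive integer $j$. Suppose that $\xi\in[0,1]$ satisfies
\begin{equation}\label{cond}
(1+\xi)\beta\ge(1+\eta)j\gamma,\qquad\alpha\ge(1+\eta)\beta .
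\end{equation}
Take $\Theta$ from Lemma \ref{theta}(2), with $\mu$ uniform on the non-zero elements of $\mathbb Z_{j+1}$ and with an error parameter tending slowly to $0$. Let $V_0=\Theta^{-1}(0)$. No edge lies inside $V_0$, and almost every word outside $V_0$ has $\beta n/j+o(k)$ neighbours in $V_0$. Counting the edges that leave $V_0$ gives $|V_0|=(1/(j+1)+o(1))m$.

Put $z=1$ outside $V_0$. On $V_0$, independently put $z=-1$ with probability $\xi$ and $z=0$ otherwise. For almost all $v\notin V_0$, with probability $1-o(1)$,
\[Tz(v)=n-(1+\xi)\beta n/j+o(k)\le\alpha n .\]
For almost all $v\in V_0$ we have $Tz(v)\le d(v)\le\alpha n$. Both inequalities follow from \eqref{cond} and $\beta n\ge k$.

Now lower $z$ to $-1$ at every word whose constraint fails. At such a word $Tz\le-(n-d)+d\le0$ afterwards. Since $q\ge1$, the resulting point is feasible. Its expected mean is $(j-\xi)/(j+1)-o(1)$, so
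\begin{equation}\label{constr}
G(H)/m\le\alpha-\frac{j-\xi}{j+1}+o(1).
\end{equation}

In case (1), if $(1+\eta)\gamma>2\beta$, then $z=0$ is within $\eta$ of the claimed value. Otherwise take $j=1$ and $1+\xi=(1+\eta)\gamma/\beta$. The second condition in \eqref{cond} holds because
\[\alpha\ge3\beta-\frac{2\beta}{1+\eta}\ge(1+\eta)\beta .\]
Then \eqref{constr} is within $\eta+o(1)$ of the claimed value. In case (2), take $\xi=2\eta$. Conditions \eqref{cond} hold for large $n$, since $\alpha\ge2/3\ge2\beta$. Letting $\eta\to0$ completes the proof.
\end{proof}

Constant weights in Lemma \ref{dual} give statements with no error term.

\begin{prop}\label{exact}
Let $H$ be a Young subgroup with $1\le k\le n/4$. Then
\[G(H)\ge(1-4k/n)\min\{\alpha,1-\alpha\}\,m .\]
If $\alpha\le1-4k/n$, then $G(H)=\alpha m$, that is, $I(H)=m\lfloor|H|/n\rfloor$.
\end{prop}
\begin{proof}
Since $d\le2k$, Lemma \ref{dual} applies to any constant weight $W$ on $A$ with $n/(n-2k)\le W\le n/(2k)$. For $W=2$, both $1-f$ outside $A$ and $f-1$ on $A$ are at least $1-4k/n$. This gives the first claim.

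For general $W$, let $e$ be the number of edges leaving $A$. The lemma gives
\begin{equation}\label{const}
\Gamma\ge\alpha m+|A|\big(W(1-\alpha)-1\big)-We/n,\qquad e\le2k\min\{|A|,m-|A|\}.
\end{equation}
Take $W=n/(2k)$. If $(1-\alpha)n\ge4k$, then \eqref{const} yields $\Gamma\ge\alpha m$, and $z=0$ attains this.
\end{proof}

\begin{thm}\label{two}
Let $p\ge5$ be prime, and let $H$ be the Young subgroup of shape $(p-k,k)$, where $1\le k\le p/5$.
\begin{enumerate}
\item If $k$ is even, then $G(H)=\binom{p-1}{k-1}$.
\item If $k$ is odd, then $G(H)\ge(\frac13-\frac kp)\binom pk$. For odd $k=o(p)$, we have $G(H)=(\frac13+o(1))\binom pk$.
\item If $k=1$, then $G(H)=\lceil p/3\rceil-1$.
\end{enumerate}
\end{thm}
\begin{proof}
Wilson's theorem gives $(p-k)!\,(k-1)!\equiv(-1)^k\pmod p$. So $\alpha=k/p$ for even $k$, and $\alpha=1-k/p$ for odd $k$. As $m=\binom pk$, part (1) follows from Proposition \ref{exact}.

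Let $k$ be odd. The weight $W=p/(3k)$ is allowed in \eqref{const} because $5k\le p$. It gives
\[\Gamma\ge\alpha m-\tfrac23|A|-\tfrac23(m-|A|)=\Big(\frac13-\frac kp\Big)m .\]

For the matching construction, we may pass to a subsequence on which $k\to\infty$ or $k$ is fixed. In the first case $\beta/(1-\alpha)=2(1-k/p)\to2$, and Theorem \ref{third}(2) applies with $j=2$. In the second case almost every word has exactly $k$ ascents and $k$ descents. Put $z=0$ on the words whose number of inversions is divisible by $3$, and $z=1$ elsewhere. Almost every word with $z=1$ then has exactly $k$ neighbours with $z=0$, and so has $Tz=p-k=\alpha p$. Words with $z=0$ have $Tz\le2k\le\alpha p$. An edge count shows that they form a proportion $1/3+o(1)$. Lowering $z$ to $-1$ wherever a constraint fails, as before, proves (2).

For $k=1$, part (2) and integrality give $G(H)\ge\lceil p/3\rceil-1$. The graph is a path on $p$ vertices. Put $z=0$ on a dominating set of size $\lceil p/3\rceil$, and $z=1$ elsewhere. Then $Tz\le p-1=\alpha p$ and $\Gamma=\lceil p/3\rceil-1$.
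\end{proof}

For the shapes $(9,2)$, $(11,2)$ and $(16,1)$, Theorem \ref{two} gives the gains $10$, $12$ and $5$. These are the values found by computer in \cite{A1}.

\begin{cor}
For every prime $p$ and every integer $k$ with $1\le k<p/4$,
\[P(p,3)\le(p-1)!-\frac{(p-4k)\,(p-1)!}{p\,(p-k)!}.\]
\end{cor}
\begin{proof}
Apply Proposition \ref{exact} to the shape $(p-k,1,\dots,1)$. Here $m=p!/(p-k)!$. Since $p\nmid(p-k)!$, we have $\min\{\alpha,1-\alpha\}\ge1/p$.
\end{proof}

For $k=\lfloor p/4\rfloor$ the subtracted term is $p^{(1/4+o(1))p}$, compared with $p^{(1/12+o(1))p}$ in \cite{P}. We expect that the restriction on $x$ in Proposition \ref{sharp} can be removed, but we have not proved this.

\begin{con}
For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, every Young subgroup with $\beta\le1/2-\varepsilon$ and $\varepsilon\le\alpha\le1-\varepsilon$ satisfies $G(H)\ge cm$.
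\end{con}

\section{Conclusion}
We have measured how far the coset integer program of \cite{A1} can go below the sphere packing bound. An improvement by a constant factor could only come from subgroups of bounded order. Young subgroups with $\beta\ge1/2+\varepsilon$ gain $o(1)$ per coset. For $\beta\le1/3$, $\alpha\le1-\beta$ and $k\to\infty$, the gain per coset is asymptotically an explicit function of $\alpha$ and $\beta$. Its value remains undetermined for most $\alpha>1-\beta$, and in general for $1/3<\beta\le1/2$.

\end{document}
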